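# A Short Convergence Proof for the Regularized Interior Proximal Alternating Direction Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the convergence theorem of Alvarez, López and Ruiz for their inexact interior proximal alternating direction method. The setting is theirs: a separable convex problem whose Lagrangian has a saddle point, a compatible proximal pair $(d,H)$, and summable errors. After a shift of one index, known for quadratic proximal terms, the whole theorem follows from a single proximal point inequality. The proof also needs fewer hypotheses. Primal limit points are optimal with no further condition on $H$, and the primal-dual sequence converges under two of the three original conditions. In a separate complement, we show that the primal sequence converges without continuity of $H$ up to the boundary, provided the other two conditions hold.

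**Keywords** Alternating direction methods · Proximal distances · Proximal point algorithm · Fejér monotonicity

**Mathematics Subject Classification** 49M27 · 65K05 · 90C25

## 1 Introduction

This paper concerns the separable convex problem

$$(P)\qquad \min_{x,z}\ \{f(x)+g(z)\mid Ax+Bz=b,\ x\in\overline C\}.$$

The data are closed proper convex functions $f$ on $\mathbb R^n$ and $g$ on $\mathbb R^m$, matrices $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{p\times m}$, a vector $b\in\mathbb R^p$, and a nonempty open convex set $C\subset\mathbb R^n$. On $W=\overline C\times\mathbb R^m\times\mathbb R^p$ we define the Lagrangian

$$\ell(x,z,y)=f(x)+g(z)+\langle y,Ax+Bz-b\rangle. \tag{1}$$

A point $(x^*,z^*,y^*)\in W$ is a saddle point of $\ell$ if and only if

$$\ell(x^*,z^*,y)\le \ell(x,z,y^*)\qquad\text{for all }(x,z,y)\in W. \tag{2}$$

The alternating direction method (ADM) of Gabay and Mercier (1976) minimizes the augmented Lagrangian in $x$, then in $z$, and then updates $y$. Eckstein (1994) added quadratic proximal terms to both minimizations. Logarithmic-quadratic terms were studied by Yuan and Li (2011) and Li et al. (2013), and Bregman terms by Wang and Banerjee (2013).

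The *regularized interior proximal alternating direction method* (RIPADM) of Alvarez, López and Ruiz (2015) allows a general proximal distance in the $x$-step and errors in both minimizations. Their Theorem 1 establishes its convergence. We know of no other proof of that theorem in the same generality.

Another line of work regards ADM as an instance of the proximal point algorithm of Rockafellar (1976). Eckstein and Bertsekas (1992) did this through the dual problem. A primal-dual version appears when the multiplier update is placed between the two minimizations; see Cai et al. (2013). Lu and Yang (2023) use this ordering for a very short proof of ergodic rates. Sun et al. (2024) use it to treat quadratic proximal terms through preconditioned resolvents. Jiang and Vandenberghe (2022) give a related interpretation of Bregman primal-dual splitting.

We take the reordering and the associated quadratic form from this line of work, the closest source being Lu and Yang (2023, Lemma 3 and Theorem 1). Those results do not cover RIPADM, whose proximal distance need be neither quadratic nor Bregman. Our observation is that the reordering needs only the three-point inequality that RIPADM already assumes. Following $(x^{k+1},z^k,y^k)$ instead of $(x^k,z^k,y^k)$, we obtain one estimate that telescopes at every test point, feasible or not. Both parts of the theorem can be read from it, the second by the classical Fejér argument (cf. Opial 1967).

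**Outline of the paper.** Section 2 describes the method. Section 3 states the theorem and contains its complete proof. Section 4 adds a result on primal convergence, which the proof does not use. Section 5 compares the argument with the original one.

## 2 Preliminaries

The setting of this section is that of Alvarez et al. (2015).

### 2.1 Generalized proximal distances

**Definition 1** (Auslender and Teboulle 2006) A *proximal distance* for $C$ is a function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ such that, for every $v\in C$, the function $d(\cdot,v)$:

- is closed, proper, convex and level bounded, and vanishes at $v$;
- has its domain in $\overline C$, is continuously differentiable on $C$, and has subgradients only at points of $C$.

Its gradient is written $\nabla_1d(\cdot,v)$.

### 2.2 The inexact RIPADM algorithm

Fix a proximal distance $d$ and $\lambda>0$. A *RIPADM sequence* is a sequence $\{(x^k,z^k,y^k)\}_{k\ge0}\subset C\times\mathbb R^m\times\mathbb R^p$ satisfying

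$$a^{k+1}=r^{k+1}+A^t[y^k+\lambda(Ax^{k+1}+Bz^k-b)]+\tfrac1{2\lambda}\nabla_1d(x^{k+1},x^k), \tag{3}$$

$$\bar a^{k+1}=\bar r^{k+1}+B^t[y^k+\lambda(Ax^{k+1}+Bz^{k+1}-b)]+\tfrac1\lambda(z^{k+1}-z^k), \tag{4}$$

$$y^{k+1}=y^k+\lambda(Ax^{k+1}+Bz^{k+1}-b), \tag{5}$$

with $r^{k+1}\in\partial f(x^{k+1})$ and $\bar r^{k+1}\in\partial g(z^{k+1})$. The errors obey

$$\|a^k\|\le\varepsilon_k,\quad \|a^k\|\|x^k\|\le\eta_k,\quad \|\bar a^k\|\le\bar\varepsilon_k,\quad \|\bar a^k\|\|z^k\|\le\bar\eta_k\qquad(k\ge1), \tag{6}$$

where the four sequences $\{\varepsilon_k\},\{\eta_k\},\{\bar\varepsilon_k\},\{\bar\eta_k\}$ are summable.

### 2.3 Compatible proximal pairs

**Definition 2** Let $H:\overline C\times C\to[0,+\infty)$. The pair $(d,H)$ is *compatible* if $H(v,v)=0$ for $v\in C$, the function $H(c,\cdot)$ has bounded sublevel sets for each $c\in\overline C$, and for some $\kappa>0$,

$$\langle\nabla_1d(u,v),c-u\rangle\le H(c,v)-H(c,u)-\kappa H(u,v)\qquad(u,v\in C,\ c\in\overline C). \tag{7}$$

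The model for (7) is the Euclidean identity

$$2\langle u-v,c-u\rangle=\|c-v\|^2-\|c-u\|^2-\|u-v\|^2. \tag{8}$$

## 3 Full convergence of the inexact RIPADM

We keep the labels of the original hypotheses.

**Assumption A**

- $(A_1)$ $\operatorname{dom}f$ meets $C$.
- $(A_2)$ $\ell$ has a saddle point in $W$.

**Assumption B**

- $(B_1)$ Whenever $u^k\in\overline C$, $v^k\in C$ and $H(u^k,v^k)\to0$, convergence of either sequence implies convergence of the other to the same point.
- $(B_2)$ $H$ has a continuous extension $\overline C\times\overline C\to\mathbb R$, again denoted by $H$.
- $(B_3)$ $H(u,u^k)\to0$ whenever $u^k\in C$ and $u^k\to u$.

**Theorem 1** *Let $(d,H)$ be a compatible pair, let Assumption A hold, and let $\{(x^k,z^k,y^k)\}$ be a RIPADM sequence.*

*(i) Every limit point of $\{(x^k,z^k)\}$ solves $(P)$.*

*(ii) If $(B_1)$ and $(B_2)$ hold, then $\{(x^k,z^k,y^k)\}$ converges to a saddle point of $\ell$.*

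This contains Theorem 1 of Alvarez et al. (2015), which also assumes $(B_1)$ in (i) and $(B_3)$ in (ii). The second difference is only formal. Under $(B_2)$, continuity gives $H(u,u)=0$ for all $u\in\overline C$, and $(B_3)$ follows.

The proof rests on one lemma. For $w=(x,z,y)$ and $k\ge0$, put

$$Lw=(z,\ y+\lambda Ax),\qquad w^k=(x^{k+1},z^k,y^k),\qquad s^k=Ax^{k+1}+Bz^k-b.$$

The linear map $w\mapsto(x,Lw)$ is invertible. By (5) we have $y^k-y^{k-1}=\lambda(Ax^k+Bz^k-b)$, so

$$L(w^k-w^{k-1})=(z^k-z^{k-1},\ \lambda s^k)\qquad(k\ge1). \tag{9}$$

For $w\in W$, the numbers $e_k(w)=\eta_{k+1}+\varepsilon_{k+1}\|x\|+\bar\eta_k+\bar\varepsilon_k\|z\|$, $k\ge1$, are summable. We include their tail, which tends to zero, in the energy:

$$E_k(w)=H(x,x^{k+1})+\|L(w-w^k)\|^2+2\lambda\sum_{i>k}e_i(w)\ \ge 0. \tag{10}$$

This is the usual way to absorb summable errors (cf. Polyak 1987, Section 2.2).

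**Lemma 1** *In the setting of Theorem 1, for all $k\ge1$ and all $w=(x,z,y)\in W$ with $f(x)+g(z)<\infty$,*

$$2\lambda\big[\ell(x^{k+1},z^k,y)-\ell(x,z,y^k)\big]+\kappa H(x^{k+1},x^k)+\|L(w^k-w^{k-1})\|^2\le E_{k-1}(w)-E_k(w). \tag{11}$$

*Proof* Equation (3), and equations (4)–(5) of the preceding iteration, give

$$r^{k+1}+A^ty^k=a^{k+1}-\lambda A^ts^k-\tfrac1{2\lambda}\nabla_1d(x^{k+1},x^k), \tag{12}$$

$$\bar r^k+B^ty^k=\bar a^k-\tfrac1\lambda(z^k-z^{k-1}). \tag{13}$$

The left sides form a subgradient of $\ell(\cdot,\cdot,y^k)$ at $(x^{k+1},z^k)$, and $\ell(x^{k+1},z^k,\cdot)$ is affine with gradient $s^k$. By (6), $\langle a^{k+1},x^{k+1}-x\rangle+\langle\bar a^k,z^k-z\rangle\le e_k(w)$. Hence

$$\begin{aligned}
&\ell(x^{k+1},z^k,y)-\ell(x,z,y^k)\\
&\quad\le\langle r^{k+1}+A^ty^k,x^{k+1}-x\rangle+\langle\bar r^k+B^ty^k,z^k-z\rangle+\langle s^k,y-y^k\rangle\\
&\quad\le e_k(w)+\tfrac1{2\lambda}\langle\nabla_1d(x^{k+1},x^k),x-x^{k+1}\rangle\\
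&\qquad\quad+\tfrac1\lambda\langle z^k-z^{k-1},z-z^k\rangle+\langle s^k,\ y-y^k+\lambda A(x-x^{k+1})\rangle .
\end{aligned}$$

By (9), the last line equals $\frac1\lambda\langle Lw^k-Lw^{k-1},Lw-Lw^k\rangle$. Multiply by $2\lambda$, apply (8) to this inner product, and apply (7) to the one containing $\nabla_1d$. The result is (11). □

*Proof of Theorem 1* Let $w^*=(x^*,z^*,y^*)$ be any saddle point. By (2) and $(A_1)$, the affine function $\ell(x^*,z^*,\cdot)$ is finite and bounded above, hence constant. So $(x^*,z^*)$ is feasible, and (2) shows that the constant is the optimal value $\ell^*$ of $(P)$.

At $w=w^*$, the three terms on the left of (11) are nonnegative, the first by (2). Therefore

$$\{E_k(w^*)\}\text{ is nonincreasing for every saddle point }w^*. \tag{14}$$

Since $E_k\ge0$, the right side of (11) tends to zero, and so does each of the three terms:

$$\ell(x^{k+1},z^k,y^*)\to\ell^*,\qquad H(x^{k+1},x^k)\to0,\qquad L(w^k-w^{k-1})\to0. \tag{15}$$

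(i) By (9) and (15), $z^k-z^{k-1}\to0$ and $s^k\to0$. The first limit shows that $\{(x^k,z^k)\}$ and $\{(x^{k+1},z^k)\}$ have the same limit points. The second shows that any such point $(\bar x,\bar z)$ is feasible. By lower semicontinuity and (15),

$$f(\bar x)+g(\bar z)=\ell(\bar x,\bar z,y^*)\le\ell^*,$$

so $(\bar x,\bar z)$ solves $(P)$.

(ii) By (14), $\{H(x^*,x^{k+1})\}$ and $\{Lw^k\}$ are bounded. Since $H(x^*,\cdot)$ has bounded sublevel sets, $\{w^k\}$ is bounded. Take a subsequence $w^{k_j}\to w^\infty=(x^\infty,z^\infty,y^\infty)\in W$. By (15) and $(B_1)$, also $x^{k_j}\to x^\infty$ and $Lw^{k_j-1}\to Lw^\infty$. Thus $(B_2)$ gives, for every $w\in W$,

$$\lim_jE_{k_j-1}(w)=\lim_jE_{k_j}(w)=H(x,x^\infty)+\|L(w-w^\infty)\|^2. \tag{16}$$

The right side of (11) therefore tends to zero along $\{k_j\}$. Lower semicontinuity yields

$$\ell(x^\infty,z^\infty,y)\le\ell(x,z,y^\infty)$$

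for all $w\in W$ with $f(x)+g(z)<\infty$, and the inequality is trivial for the other $w\in W$. By (2), $w^\infty$ is a saddle point.

Now $\{E_k(w^\infty)\}$ is nonincreasing by (14), and it tends to $H(x^\infty,x^\infty)=0$ along $\{k_j\}$ by (16). Hence $H(x^\infty,x^{k+1})\to0$ and $Lw^k\to Lw^\infty$. Condition $(B_1)$ gives $x^k\to x^\infty$, and then $(z^k,y^k)\to(z^\infty,y^\infty)$. □

## 4 Primal convergence without $(B_2)$

Alvarez et al. (2015) point out that Bregman distances satisfy $(B_1)$, by Solodov and Svaiter (2000, Theorem 2.4), and also $(B_3)$, but may violate $(B_2)$. In that case their theorem gives only the optimality of primal limit points. The energy (10) gives more.

**Proposition 1** *In the setting of Theorem 1, assume $(B_1)$ and $(B_3)$. Then $\{(x^k,z^k)\}$ converges to a solution of $(P)$.*

*Proof* The boundedness of $\{w^k\}$ was shown without Assumption B, so its set $K$ of limit points is nonempty and compact. Fix a saddle point $w^*$, and choose $(\bar x,\bar z,\bar y)\in K$ minimizing $\|y^*-\bar y\|$. By the proof of part (i), $(\bar x,\bar z)$ solves $(P)$, so $\hat w=(\bar x,\bar z,y^*)$ satisfies (2). By (14), $E_k(\hat w)$ converges. Evaluating it along a subsequence of $\{w^k\}$ that tends to $(\bar x,\bar z,\bar y)$, and using $(B_3)$, shows that the limit is $\|y^*-\bar y\|^2$.

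Let $(x',z',y')=\lim_jw^{k_j}$ be any point of $K$. Feasibility gives $A(\bar x-x')=B(z'-\bar z)$, so

$$\|y^*-\bar y\|^2=\lim_jH(\bar x,x^{k_j+1})+\|\bar z-z'\|^2+\|y^*-y'+\lambda B(z'-\bar z)\|^2. \tag{17}$$

Since $\partial g$ has closed graph, (13) gives $-B^ty'\in\partial g(z')$. Since $\bar z$ minimizes $\ell(\bar x,\cdot,y^*)$, we also have $-B^ty^*\in\partial g(\bar z)$. Monotonicity of $\partial g$ yields $\langle y^*-y',B(z'-\bar z)\rangle\ge0$.

The last term of (17) is therefore at least $\|y^*-y'\|^2\ge\|y^*-\bar y\|^2$, so the other two terms on the right vanish. Thus $z'=\bar z$, and $x'=\bar x$ by $(B_1)$. The bounded sequence $\{(x^{k+1},z^k)\}$ has the single limit point $(\bar x,\bar z)$, which proves the claim. □

## 5 Concluding remarks

The original proof starts from separate primal and dual relations, numbered (19) and (20) there, which together contain twelve squared norms. The terms from the augmented Lagrangian are made to telescope by using feasibility of the test point. The primal estimate is then processed three times: for boundedness, for primal optimality, and for the saddle point property.

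After the index shift, all the quadratic terms form one inner product, and (8) is used once. The resulting estimate (11) has three squared norms and serves all three purposes as it stands. It also retains the Lagrangian gap, which the original energy estimate discards. This is why part (i) needs neither a further estimate nor $(B_1)$. In contrast with the resolvent approach for quadratic terms, the proof of Theorem 1 uses no maximal monotonicity and no external convergence theorem.

We have not determined whether the multipliers $\{y^k\}$ converge under the hypotheses of Proposition 1.
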